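\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}

\newtheorem{myDef}{Definition}
\newtheorem{myTheo}{Theorem}
\newtheorem{myCor}{Corollary}
\newtheorem{myRem}{Remark}
\newtheorem{myLem}{Lemma}

\begin{document}

\title{A Short Proof of the Stability Region of Heterogeneous Linear Platoons with Directed Acyclic Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vehicles in a platoon differ in their powertrain lags and may use different feedback gains. For linear third-order vehicles with constant spacing, a leader at constant speed, and perfect communication over a directed acyclic graph, Zheng, Bian, Li, and Li determined exactly which gains make the platoon asymptotically stable. This paper gives a short, self-contained proof of their theorem, in both directions and under the same assumptions. The key observation is that their three gain inequalities describe a single change of sign: the roots of each follower's characteristic cubic have a negative sum, and the cubic is negative at that sum and positive at zero. Both values can be read off from the control law. The proof needs no ordering of the graph, no block determinant, and no appeal to the Routh--Hurwitz criterion. For the same model, a shift of the two test points gives the exact region of gains that exceed a prescribed stability margin.
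\end{abstract}

\section{Introduction}\label{section:1}

\IEEEPARstart{P}{latoon} control asks a string of connected vehicles to hold a common speed and prescribed gaps, with each vehicle using only the data it receives from its neighbors. The first requirement on such a controller is internal stability. An explicit description of the stabilizing gains is therefore the starting point for any further design.

For identical vehicles, the closed loop splits into small subsystems indexed by the eigenvalues of a graph matrix~\cite{fax2004}. This led to an explicit stability region for homogeneous third-order platoons~\cite{zheng2016}. Such a splitting is generally unavailable when the vehicles differ. Zheng \emph{et al.}~\cite[Theorem~2]{zheng2018} showed that the exact region can still be found if the communication graph is acyclic. This is the central result of their paper, and their Riccati-based synthesis is built on it. Their proof has three stages. Block elimination reduces a determinant of order $3N$ to one of order $N$, where $N$ is the number of followers. Two lemmas on permutation matrices then bring the smaller matrix to triangular form. Finally, a Routh array is formed for each cubic on the diagonal.

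Triangularization is also the usual tool for more general acyclic networks. Sarsilmaz and Yucelen~\cite[Remark~5]{sarsilmaz2019} relabel heterogeneous agents along the graph, and G\"ul and Sars{\i}lmaz~\cite[Corollary~2]{gul2026} use the same relabeling to show, in discrete time, that the network is stable exactly when every local loop is. The shortest route to the platoon theorem that we can assemble from this literature is to sort the vehicles, pass to a block triangular state matrix, compute the characteristic polynomials of its diagonal blocks, and quote the Routh--Hurwitz criterion. The inequalities that make up the theorem then come from the quoted criterion. Its cubic case goes back to Maxwell~\cite{maxwell1868}, and elementary treatments of the general case are given in~\cite{meinsma1995,holtz2003,bodson2020}.

In this paper, we reprove \cite[Theorem~2]{zheng2018} directly. The theorem is due to Zheng \emph{et al.}, and the tools used here are classical. Our contribution is a simpler argument:
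\begin{enumerate}
  \item The spectrum is obtained from the eigenvector equation, with the vehicles in their given order. Acyclicity is used once, straight from its definition, through the correspondence between terms of a determinant and cycles of a graph (see Harary~\cite{harary1962}).
  \item All three conditions of the theorem, on sensing, connectivity, and gains, are read from one change of sign on the real axis. The intermediate value theorem takes the place of the Routh array.
  \item For the same class of platoons, the test extends in one line to any prescribed stability margin.
\end{enumerate}

Section~\ref{section:2} describes the model. Section~\ref{section:3} contains the proof and compares it with the earlier arguments. Section~\ref{section:4} gives two examples, and Section~\ref{section:5} concludes.

\emph{Notations}: We write $\mathcal{N}=\{1,\dots,N\}$, where $N\geq1$. Roots of polynomials are counted with multiplicity. A polynomial is \emph{Hurwitz} if each of its roots has negative real part. As usual, a linear time-invariant system is asymptotically stable exactly when each eigenvalue of its state matrix has negative real part.

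\section{Problem Statement: Stability of a Heterogeneous Platoon}\label{section:2}

We use the model of~\cite{zheng2018}, with a leader indexed by $0$ and followers indexed by $\mathcal{N}$.

\subsection{Components of the Platoon}

\subsubsection{Vehicle dynamics}
The position, velocity, and acceleration of follower $i$ obey
\begin{equation}\label{eq:vehicle}
  \dot p_i=v_i,\qquad \dot v_i=a_i,\qquad \tau_i\dot a_i+a_i=u_i,
\end{equation}
where $u_i$ is the input and $\tau_i>0$ is the powertrain lag. The matrix $C=\mathrm{diag}\{c_p,c_v,c_a\}$, with $c_p,c_v,c_a\in\{0,1\}$, records which states are measured. The leader has position $p_0$ and constant speed $v_0$.

\subsubsection{Information flow topology}
Set $a_{ij}=1$ if follower $i$ receives data from follower $j\neq i$, and $a_{ij}=0$ otherwise. In particular, $a_{ii}=0$. The graph $\mathcal{G}$ on $\mathcal{N}$ has an edge from $j$ to $i$ when $a_{ij}=1$. Set $p_{ii}=1$ if follower $i$ receives data from the leader, and $p_{ii}=0$ otherwise. The number of vehicles that follower $i$ listens to is
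\begin{equation*}
  g_i=p_{ii}+\sum_{j=1}^N a_{ij}\geq0,
\end{equation*}
which is written $d_{ii}+p_{ii}$ in~\cite{zheng2018}. Communication has no delay or loss.

\begin{myDef}
The graph $\mathcal{G}$ is a \emph{directed acyclic graph} (DAG) if it contains no directed cycle.
\end{myDef}

\subsubsection{Formation geometry}
The desired gap is a constant $d_0$. The tracking error of follower $i$ is thus
\begin{equation*}
  \hat x_i=[\hat p_i,\hat v_i,\hat a_i]^T=[\,p_i-p_0+id_0,\ v_i-v_0,\ a_i\,]^T.
\end{equation*}

\subsubsection{Distributed controller}
Each follower has its own gain $k_i=[k_{ip},k_{iv},k_{ia}]^T\in\mathbb{R}^3$, whose entries may have either sign, and applies
\begin{equation}\label{eq:control}
  u_i=-k_i^TC\Big(p_{ii}\hat x_i+\sum_{j=1}^N a_{ij}(\hat x_i-\hat x_j)\Big).
\end{equation}

\subsection{Closed-loop Dynamics}

Combining \eqref{eq:vehicle} and \eqref{eq:control} gives, for $i\in\mathcal{N}$,
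\begin{equation}\label{eq:closed}
  \begin{cases}
    \dot{\hat p}_i=\hat v_i,\\
    \dot{\hat v}_i=\hat a_i,\\
    \tau_i\dot{\hat a}_i+\hat a_i=-k_i^TC\big(g_i\hat x_i-\sum_{j}a_{ij}\hat x_j\big).
  \end{cases}
\end{equation}
This is the closed-loop system of \cite[Theorem~2]{zheng2018}, written one follower at a time. The problem is to decide when it is asymptotically stable.

\section{Stability Region}\label{section:3}

We first give a sign test for cubics and then apply it to \eqref{eq:closed}.

\subsection{A Sign Test for Cubics}

\begin{myLem}\label{lemma:1}
Let $f$ be a real cubic with leading coefficient $\tau>0$, and let $\sigma\in\mathbb{R}$ be the sum of its roots. Then $f$ is Hurwitz if and only if
\begin{equation}\label{eq:test}
  \sigma<0\quad\text{and}\quad f(\sigma)<0<f(0).
\end{equation}
\end{myLem}

\begin{IEEEproof}
Let $f$ be Hurwitz. Then $\sigma<0$, and every real root $r$ lies in $(\sigma,0)$, because $\sigma-r$ is the sum of the other two roots. Hence $f(\sigma)$ and $f(0)$ have the signs that $f$ takes near $-\infty$ and $+\infty$, respectively.

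Conversely, \eqref{eq:test} gives a root $r\in(\sigma,0)$. The other two roots have sum $\sigma-r<0$ and product $-f(0)/(\tau r)>0$. They are either real or complex conjugates, so both have negative real part.
\end{IEEEproof}

\subsection{Stability Region Analysis}

\begin{myTheo}[Zheng, Bian, Li, and Li~\cite{zheng2018}]\label{theorem:1}
Let $\mathcal{G}$ be a DAG. The platoon \eqref{eq:closed} is asymptotically stable if and only if
\begin{enumerate}
  \item $c_p=c_v=1$;
  \item $g_i>0$ for all $i\in\mathcal{N}$; and
  \item for all $i\in\mathcal{N}$,
  \begin{equation}\label{eq:region}
    k_{ia}c_a>-\frac{1}{g_i},\quad
    k_{iv}>\frac{\tau_ik_{ip}}{1+g_ik_{ia}c_a},\quad
    k_{ip}>0.
  \end{equation}
\end{enumerate}
\end{myTheo}

\begin{IEEEproof}
Put
\begin{equation}\label{eq:cubic}
  \begin{aligned}
    h_i(s)&=k_{ia}c_as^2+k_{iv}c_vs+k_{ip}c_p,\\
    f_i(s)&=\tau_is^3+s^2+g_ih_i(s).
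  \end{aligned}
\end{equation}
By the first two equations of \eqref{eq:closed}, an eigenvector with eigenvalue $\lambda$ must have the form $\hat x_i=z_i[1,\lambda,\lambda^2]^T$ with $0\neq z\in\mathbb{C}^N$. The third equation then reads
\begin{equation}\label{eq:mode}
  f_i(\lambda)z_i-h_i(\lambda)\sum_{j\neq i}a_{ij}z_j=0,\qquad i\in\mathcal{N}.
\end{equation}
Expand the determinant of this linear system over permutations. Any permutation other than the identity has a cycle of length at least two. Its term vanishes, since $\mathcal{G}$ is a DAG and so some $a_{ij}$ along that cycle is zero. The determinant is therefore $\prod_if_i(\lambda)$, and \emph{the eigenvalues of \eqref{eq:closed} are exactly the roots of $f_1,\dots,f_N$}.

The roots of $f_i$ sum to $\sigma_i=-(1+g_ik_{ia}c_a)/\tau_i$, and
\begin{equation}\label{eq:split}
  f_i(s)=\tau_is^2(s-\sigma_i)+g_i(k_{iv}c_vs+k_{ip}c_p).
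\end{equation}
The first term vanishes at $\sigma_i$ and at $0$. By Lemma~\ref{lemma:1}, the platoon is asymptotically stable if and only if, for every $i$,
\begin{equation}\label{eq:signs}
  \sigma_i<0,\qquad
  g_i(k_{iv}c_v\sigma_i+k_{ip}c_p)<0<g_ik_{ip}c_p.
\end{equation}
The change of sign is impossible if $g_i$, $c_p$, or $c_v$ is zero, so \eqref{eq:signs} forces 1) and 2). Given 1) and 2), the three inequalities in \eqref{eq:signs} rearrange, in order, to those in \eqref{eq:region}.
\end{IEEEproof}

\begin{myRem}[Comparison with earlier proofs]\label{remark:1}
The argument above is complete as it stands. The eigenvector equation \eqref{eq:mode} replaces the block elimination in~\cite{zheng2018}. It involves no division by $\lambda$, so $\lambda=0$ needs no separate attention. Nothing is brought to triangular form, so the existence of a topological ordering is never used. This removes Lemmas~2 and~3 of~\cite{zheng2018}, as well as the relabeling and block triangular steps of the route through~\cite{sarsilmaz2019,gul2026}. Both of those routes end by quoting the Routh--Hurwitz criterion. Here that stage is proved in full, from the intermediate value theorem and the formulas for the sum and product of the roots.
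\end{myRem}

\begin{myRem}[Relation to the classical cubic criterion]\label{remark:2}
For $f(s)=s^3+as^2+bs+c$, we have $\sigma=-a$ and $f(\sigma)=c-ab$. Thus Lemma~\ref{lemma:1} is a restatement of the classical condition $a>0$, $ab>c>0$~\cite{maxwell1868}, and we claim no priority for it. The fact that $c-ab$ is the product of the pairwise sums of the roots is the cubic case of Orlando's formula~\cite[Ch.~XV]{gantmacher1959}. A familiar elementary derivation of the condition writes $f=(s+\rho)(s^2+\mu s+\nu)$, matches three coefficients, verifies the identity $ab-c=\mu(\rho^2+b)$, and then determines the signs of $b$, $\rho$, $\nu$, and $\mu$ in turn. Testing $f$ at $\sigma$ and $0$ avoids that calculation. It also suits the platoon: by \eqref{eq:split}, only the spacing and velocity feedback survives at these two points.
\end{myRem}

\subsection{Prescribed Stability Margin}

Moving the two test points gives a quantitative form of the theorem.

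\begin{myCor}\label{cor:1}
Let $\mathcal{G}$ be a DAG, let $\gamma\geq0$, and let $f_i$ and $\sigma_i$ be as above. All eigenvalues of \eqref{eq:closed} have real part less than $-\gamma$ if and only if, for every $i\in\mathcal{N}$,
\begin{equation*}
  \sigma_i<-3\gamma,\qquad f_i(\sigma_i+2\gamma)<0<f_i(-\gamma).
\end{equation*}
\end{myCor}

\begin{IEEEproof}
The eigenvalues are the roots of the $f_i$. Apply Lemma~\ref{lemma:1} to $s\mapsto f_i(s-\gamma)$, whose roots sum to $\sigma_i+3\gamma$.
\end{IEEEproof}

\section{Numerical Examples}\label{section:4}

The following examples can be checked by hand and play no part in the proofs. In both, $c_p=c_v=c_a=1$.

\subsection{An Acyclic Platoon}

Take the seven followers of \cite[Table~I]{zheng2018}, each listening only to its predecessor, so that $g_i=1$. That table gives two sets of velocity gains, $k_{iv}$ and $\hat k_{iv}$. By \eqref{eq:split}, $f_i(0)=k_{ip}$, while $f_i(\sigma_i)$ equals $k_{iv}\sigma_i+k_{ip}$ or $\hat k_{iv}\sigma_i+k_{ip}$. Table~\ref{tab:1} lists these values. Every follower passes the sign test with the first set and fails it with the second, in agreement with the simulations reported in~\cite{zheng2018}.

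\begin{table}[t]
  \centering
  \caption{The sign test for the platoon of~\cite{zheng2018} under predecessor following (two decimals)}
  \label{tab:1}
  \begin{tabular}{crrrr}
    \toprule
    $i$ & $\sigma_i$ & $f_i(0)$ & $f_i(\sigma_i)$ with $k_{iv}$ & $f_i(\sigma_i)$ with $\hat k_{iv}$\\
    \midrule
    1 & $-7.50$  & $3.00$ & $-22.50$ & $2.55$\\
    2 & $-6.58$  & $1.30$ & $-22.07$ & $0.71$\\
    3 & $-12.09$ & $2.31$ & $-37.84$ & $1.10$\\
    4 & $-9.02$  & $1.65$ & $-29.39$ & $0.93$\\
    5 & $-10.71$ & $3.83$ & $-32.37$ & $3.08$\\
    6 & $-9.22$  & $2.42$ & $-29.93$ & $1.96$\\
    7 & $-13.07$ & $2.91$ & $-40.09$ & $2.39$\\
    \bottomrule
  \end{tabular}
\end{table}

\subsection{A Platoon with a Cycle}

Acyclicity cannot be dropped from Theorem~\ref{theorem:1}. Let two followers listen to the leader and to each other, with $\tau_i=1$ and $k_i=[2,1,1]^T$. Then $g_i=2$, and conditions 1)--3) hold. However, the cycle contributes a second term to the determinant of \eqref{eq:mode}, which becomes $f_1^2-h_1^2$. This has the factor
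\begin{equation*}
  f_1(s)-h_1(s)=s^3+2s^2+s+2=(s+2)(s^2+1),
\end{equation*}
so the platoon has an undamped oscillation.

\section{Conclusion}\label{section:5}

We have given a short proof of the necessary and sufficient stability condition of~\cite{zheng2018} for heterogeneous linear third-order platoons on directed acyclic graphs. The absence of cycles leaves one cubic per follower. Each cubic is decided by the sum of its roots and its signs at two real points (Lemma~\ref{lemma:1}), and these signs are the conditions of the theorem (Theorem~\ref{theorem:1}). Shifting the two points gives the region for a prescribed margin (Corollary~\ref{cor:1}).

The argument concerns internal stability under perfect communication. String stability, communication delays, and the stability region for graphs with cycles lie outside its scope.

\end{document}
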